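\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sr}{\mathcal{R}}
\newcommand{\NPi}[1]{\mathrm{NP}_{\infty}(#1)}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\shP}{\#\mathrm{P}}
\newcommand{\ModP}[1]{\mathrm{Mod}_{#1}\mathrm{P}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\Orc}{\mathsf{O}_{\Sr}}
\newcommand{\Count}{\mathsf{Count}_{\Sr}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\supp}{\operatorname{supp}}

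\title{A Tetrachotomy for Semiring Turing Machines\\
over Efficiently Encoded Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiring Turing Machines associate with each semiring $\Sr$ a class $\NPi{\Sr}$ of
sum-of-products problems, which Badia et al.\ (Fagin's Theorem for Semiring Turing
Machines, 2025) captured by a weighted logic. The known examples fall into four types,
resembling $\shP$, $\ModP{q}$, $\NP$, or the last two together. For a general
efficiently encoded semiring, however, the known upper bound was polynomial space.

We prove that the four types are exhaustive for efficiently encoded semirings,
commutative or not. Here, an encoding is efficient if the operations take polynomial
time and exponentially long sums of polynomially long products have codes of polynomial
length. The type is determined by the sequence $0,1,1\oplus1,\dots$ alone. The
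equivalences with $\shP$ and with $\ModP{q}$ hold under deterministic Turing reductions,
and those for the two types involving $\NP$ under zero-error randomized ones. We also
construct an idempotent commutative semiring for which removing the randomness would
imply exponential circuit lower bounds for $\mathrm{E}^{\NP}$.
\end{abstract}

\section{Introduction}

{\bf Background and Motivation.}
Satisfiability, model counting, optimization and probabilistic inference all ask for a
sum of exponentially many products, and differ in the semiring $\Sr$ in which it is
evaluated. Eiter and Kiesel~\cite{EK21,EK23} introduced Semiring Turing Machines (SRTMs)
to find out how the difficulty of this task depends on $\Sr$. Badia, Droste, Eiter,
Kiesel, Noguera and Paul~\cite{BDEKNP} amended the model. They showed that the resulting
class $\NPi{\Sr}$ is captured by weighted existential second-order logic on ordered
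structures and that, for commutative $\Sr$, weighted satisfiability and conjunctive query
evaluation are complete for it.

These results identify many problems with each other, but leave open how hard they are
in classical terms. The appendix of~\cite{BDEKNP} sorts the known examples into four
groups: those behaving like $\shP$, like $\ModP{p}$, like $\NP$, and like a combination of
$\ModP{p}$ and $\NP$. This picture is supported by the hardness results of~\cite{EK23}.
Matching upper bounds were obtained there for subclasses of semirings, by transporting
the computation from polynomial semirings. For an arbitrary efficiently encoded semiring,
the best published upper bound we know of is $\mathrm{FPSPACE(poly)}$~\cite{EK23}, which
comes from adding the terms one after another.

The obstacle is that an encoding lets us add and compare values, but need not reveal
coordinates that could be counted or a numerical score that could be maximized. Moreover,
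addition need not be cancellative. It was therefore conceivable that some semiring is as
hard as PSPACE, or that some idempotent semiring is as hard as counting.

\medskip\noindent
{\bf Our contribution.}
We show that the four groups cover all efficiently encoded semirings
(Theorem~\ref{thm:main}). If the elements $0,1,1\oplus1,\dots$ are distinct, then
$\NPi{\Sr}$ is equivalent to $\shP$. If they form a cycle of length $q$, it is equivalent
to $\ModP{q}$. If they enter a cycle of length $q$ only after some initial steps, it is
equivalent to $\NP$ for $q=1$, and to $\NP$ together with $\ModP{q}$ for $q\ge2$. The
reductions are deterministic in the first two cases and zero-error randomized in the
other two. Up to such reductions, neither the multiplication of $\Sr$ nor the choice of
efficient encoding affects its complexity.

The lower bounds are easy and largely due to~\cite{EK23}; our work lies in the upper
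bounds. We prove them for exponential sums in commutative monoids
(Section~\ref{sec:sums}). In Section~\ref{sec:random} we show that the randomness cannot be
removed without proving circuit lower bounds. Semirings without an efficient encoding,
such as polynomials in infinitely many variables, are outside the scope of our results.

\medskip\noindent
{\bf Related Work.}
Machines with finitely many fixed weights, and the classical classes they yield for
particular semirings, are studied in~\cite{DHM,Kos,BDNP}. Ravanbakhsh and
Greiner~\cite{RG} observed that inference over any commutative semiring is $\NP$-hard
under randomized reductions. Ganardi et al.~\cite{GHKL} classified circuit evaluation over
fixed finite semirings. For a finite semiring our upper bounds are immediate, since one
can count the terms of each value; in our setting the terms may take exponentially many
values.

Several of our tools come from other areas. Lemma~\ref{lem:sparse} is known; see
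Fleischer~\cite{Fle} for commutative semigroups and Eisenbrand and Shmonin~\cite{ES} for
integer cones. The group algebra argument behind Lemma~\ref{lem:group} is the one that
Olson~\cite{Ols} used for zero-sum sequences. The search in Proposition~\ref{prop:core}
is Clarkson's reweighting algorithm~\cite{Cla}, analyzed as in~\cite{GW,GMRS}. The cores
it finds are related to the product breadth of commutative aperiodic monoids, which Lee
and Santha~\cite{LS} use to bound quantum query complexity. The semiring of
Section~\ref{sec:random} adapts the idea of a flat extension~\cite{Jac}.

\section{Technical Preliminaries}

A \emph{semiring} $\Sr=(R,\oplus,\otimes,0,1)$ consists of a commutative monoid
$(R,\oplus,0)$ and a monoid $(R,\otimes,1)$ with $0\ne1$, such that $\otimes$ distributes
over $\oplus$ on both sides and $0$ annihilates. We do not assume that $\otimes$ is
commutative. For $k\in\N$ we write $k\cdot a$ for the sum of $k$ copies of $a$.

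\begin{define}[Offset, Period]
A semiring is \emph{non-periodic} if the elements $k\cdot1$, $k\in\N$, are pairwise
distinct. Otherwise its \emph{offset} is the least $o\ge0$ such that $o\cdot1$ occurs again
in this sequence, and its \emph{period} is the least $q\ge1$ with $(o+q)\cdot1=o\cdot1$.
\end{define}

In the periodic case, distributivity gives $(o+q)\cdot a=o\cdot a$ for all $a\in R$. The
semirings of offset $0$ are the rings of characteristic $q\ge2$.

We need only the following description of the machine model of~\cite{BDEKNP}.

\begin{define}[SRTM, $\NPi{\Sr}$]
An \emph{SRTM} is a non-deterministic Turing machine whose input may contain values from
$R$ besides letters. These values are read-only, and the finite control sees the same
placeholder for all of them. The weight of a transition is one of finitely many constants
or the value stored in the scanned cell, which is $0$ by default. The output is the sum,
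over all maximal computation paths, of the product of the weights along the path.
The class $\NPi{\Sr}$ consists of the functions computed by SRTMs in polynomial time.
\end{define}

A comparison with classical classes requires that values be written as strings.

\begin{define}[Efficient Encoding]\label{def:enc}
An injective map $e\colon R\to\{0,1\}^*$ is an \emph{efficient encoding} if
\begin{itemize}
\item[(E1)] $e(a\oplus b)$ and $e(a\otimes b)$ are computable from $e(a)$ and $e(b)$ in
polynomial time, and
\item[(E2)] there is a polynomial $\pi$ with the following property. If the codes of the
elements of $F\subseteq R$ have total length at most $\ell$, then every sum of at most
$2^\ell$ products, each of at most $\ell$ factors from $F$, has a code of length at most
$\pi(\ell)$.
\end{itemize}
\end{define}

Summands and factors may repeat, and the empty product is $1$. Eiter and Kiesel bound the
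lengths of products and of sums separately; composing their two bounds gives (E2).
Examples are all finite semirings, $\N$, $\Z$, $\mathbb{Q}$, and the tropical, arctic and
Viterbi semirings with rational values. Further examples are matrices of fixed dimension
and densely written polynomials in a fixed number of variables over these.

From now on, inputs and outputs are encoded and measured in bits. Functions are only
evaluated, or queried, on valid codes. A \emph{reduction} is a polynomial-time Turing
reduction. A \emph{zero-error} reduction is randomized, always returns the correct answer,
and takes expected polynomial time.

For a 3-CNF $\varphi$, let $\#\varphi$ be its number of satisfying assignments. We write
$\#\SAT$ and $\#_q\SAT$ for the functions $\varphi\mapsto\#\varphi$ and
$\varphi\mapsto\#\varphi\bmod q$. Every $\shP$ function reduces parsimoniously to
$\#\SAT$, and $\#_q\SAT$ is equivalent to a $\ModP{q}$-complete language. We use two
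further results.
\begin{itemize}
\item[(F1)] For every $L\in\PH$, the number of $x\in\{0,1\}^n$ with $(w,x)\in L$ is
computable from $(w,1^n)$ in $\FP^{\shP}$~\cite{Toda,TW}. By prefix search, so is the first
such $x$.
\item[(F2)] Given a satisfiable Boolean circuit, an exactly uniform satisfying assignment
can be sampled in expected polynomial time with an $\NP$ oracle~\cite{BGP}.
\end{itemize}

\section{A Tetrachotomy for $\NPi{\Sr}$}\label{sec:main}

We assign to each semiring a type and a classical oracle $\Orc$, according to its offset
$o$ and period~$q$.

\begin{center}
\begin{tabular}{llll}
\hline
type & condition & oracle $\Orc$ & examples\\
\hline
counting & non-periodic & $\#\SAT$ & $\N$, $\Z$, $\mathbb{Q}$\\
modular & $o=0$ & $\#_q\SAT$ & $\Z_q$, $\Z_q[x]$\\
decision & $o\ge1$, $q=1$ & $\SAT$ & $\mathbb{B}$, tropical, Viterbi\\
mixed & $o\ge1$, $q\ge2$ & $\SAT$ and $\#_q\SAT$ together & $\mathbb{B}\times\Z_q$\\
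\hline
\end{tabular}
\end{center}

Let $\Count$ be the function $\varphi\mapsto(\#\varphi)\cdot1$. It belongs to $\NPi{\Sr}$,
as an SRTM can guess an assignment and give it weight $1$ or $0$. Our main result is the
following. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Tetrachotomy]\label{thm:main}
Let $\Sr$ be an efficiently encoded semiring.
\begin{enumerate}
\item $\Orc$ reduces deterministically to $\Count$.
\item If $\Sr$ is of counting or modular type, every function in $\NPi{\Sr}$ reduces
deterministically to $\Orc$. For the modular type, non-adaptive queries suffice.
\item If $\Sr$ is of decision or mixed type, every function in $\NPi{\Sr}$ has a
zero-error reduction to $\Orc$.
\end{enumerate}
\end{theorem}

The question of tractability has an answer that does not involve randomness.

\begin{corollary}\label{cor:collapse}
Let $\Sr$ be an efficiently encoded semiring.
\begin{enumerate}
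\item $\NPi{\Sr}\subseteq\FP$ if and only if $\Orc$ is computable in polynomial time.
\item No function in $\NPi{\Sr}$ is $\mathrm{PSPACE}$-hard, unless
$\mathrm{PSPACE}=\mathrm{P}^{\shP}$.
\item If $\oplus$ is idempotent, no function in $\NPi{\Sr}$ is
$\Sigma_2^{\mathrm{p}}$-hard, unless $\PH$ collapses.
\end{enumerate}
\end{corollary}

\begin{remark}
Under bounded-error reductions the mixed type would merge with the modular type, by the
Valiant--Vazirani Theorem~\cite{VV}. This is why we insist on zero error. We do not claim
that the four oracles are inequivalent, which would separate classical complexity classes.
\end{remark}

\section{Exponential Sums in Commutative Monoids}\label{sec:sums}

Multiplication is only needed to produce the individual terms of a sum. We therefore work
in a commutative monoid $(M,+,0)$. A \emph{multiset} over a finite set $X$ is a map
$U\colon X\to\N$, with size $|U|=\sum_xU(x)$ and support $\supp U$. Sets are identified with
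their characteristic functions. For a map $g$ from $X$ to a commutative monoid, we put
$g(U)=\sum_xU(x)\,g(x)$.

\begin{define}[Summation Problem]\label{def:sum}
Let $M$ have an injective encoding $e$ under which addition takes polynomial time. In a
\emph{summation problem} over $M$, each instance $w$ determines a set $X=\{0,1\}^n$ and a
map $g\colon X\to M$ such that
\begin{itemize}
\item $1^n$ and $e(g(x))$ are computable in polynomial time from $w$ and from $(w,x)$,
respectively, and
\item $|e(g(U))|$ is polynomially bounded in $|w|+\log(1+|U|)$ for all multisets $U$
over $X$.
\end{itemize}
The task is to compute $e(g(X))$.
\end{define}

\begin{lemma}\label{lem:paths}
If $\Sr$ is efficiently encoded, every function in $\NPi{\Sr}$ is a summation problem over
$(R,\oplus,0)$.
\end{lemma}

If $U$ is listed explicitly with binary multiplicities, then $g(U)$ is computable in
polynomial time by repeated doubling. Fix an instance and a constant $q\ge1$, which will be
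the period if there is one. We can compute a polynomially bounded $m\ge1$ such that $g(U)$
has a code of length less than $m$ whenever $|U|\le q2^n$. Consequently,
\begin{equation}\label{eq:few}
\text{the multisets of size at most } q2^n \text{ have at most } 2^m
\text{ distinct values.}
\end{equation}
We put $h=2m(n+1)$.

\medskip\noindent
{\bf Relations among the terms.}
By \eqref{eq:few}, any set of $m+1$ indices has two distinct subsets with the same value.
We draw three consequences.

\begin{lemma}[cf.~\cite{Fle,ES}]\label{lem:sparse}
For every multiset $U$ there is a multiset $V$ with $g(V)=g(U)$,
$\supp V\subseteq\supp U$ and $|\supp V|\le m$.
\end{lemma}

A set $T\subseteq X$ \emph{spans} $y\in X$ if $g(y)+g(A)=g(B)$ for some $A,B\subseteq T$.

\begin{lemma}\label{lem:span}
Every $Y\subseteq X$ has a subset of size at most $h$ that spans all elements of $Y$.
\end{lemma}

Write $a\preceq s$ if $s=a+g(U)$ for some multiset $U$ over $X$. This is a preorder
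compatible with addition. We call $s$ \emph{$K$-rich for $Y$} if $g(U)\preceq s$ for every
multiset $U$ over $Y$ with $|U|\le K$.

\begin{lemma}\label{lem:rich}
For all $S\subseteq X$ and $K\ge0$ there is $Z\subseteq S$ with $|Z|\le Kh$ such that
$g(Z)$ is $K$-rich for $S\setminus Z$.
\end{lemma}

\medskip\noindent
{\bf The periodic case.}
Until Theorem~\ref{thm:periodic}, assume that $(o+q)a=oa$ for all $a\in M$, where $o\ge0$
and $q\ge1$ are constants. We first set aside a few terms, after which adding any of the
other terms is a reversible operation.

\begin{define}[Core]
An index $y$ \emph{violates} $Z\subseteq X$ if $y\notin Z$ and $g(Z)+q\,g(y)\ne g(Z)$. A
\emph{core} of $S\subseteq X$ is a subset of $S$ that is violated by no element of $S$.
\end{define}

\begin{proposition}\label{prop:core}
Every $S\subseteq X$ has a core of size at most $oh$. A core of $X$ of polynomial size can
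be found with zero error in expected polynomial time, using $\SAT$ as an oracle.
\end{proposition}

Fix a core $Z$ of $X$, let $Y=X\setminus Z$, and let $\Omega$ be the set of all values
$g(Z)+g(U)$ with $U$ a multiset over $Y$. The remaining terms act on $\Omega$ as a finite
abelian group. The next identity recovers any bit of the code of their sum from sums of
polynomially many terms. It requires no knowledge of a basis of the group.

\begin{lemma}\label{lem:group}
Let $r$ be a power of a prime $p$, and let $c\in\N$ be such that $q$ divides $cr$. For all
$b\in\Omega$ and every function $\beta\colon\Omega\to\F_p$,
\begin{equation}\label{eq:group}
\beta\bigl(b+c\,g(Y)\bigr)=
\sum_{\substack{B\subseteq A\subseteq Y\\ |A|\le m(r-1)}}
(-1)^{|A\setminus B|}\,\beta\bigl(b+c\,g(B)\bigr).
\end{equation}
\end{lemma}

\begin{example}[Characteristic two]
For a ring of characteristic $2$, take $Z=\emptyset$, $b=0$, $c=1$ and $r=2$. However the
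ring is encoded, the $i$th bit of the code of $g(X)$ is the parity of the number of pairs
$B\subseteq A\subseteq X$ such that $|A|\le m$ and the $i$th bit of the code of $g(B)$
is~$1$.
\end{example}

\begin{theorem}\label{thm:periodic}
If $(o+q)a=oa$ holds in $M$, every summation problem over $M$ has a zero-error reduction to
$\SAT$ and $\#_q\SAT$ together. For $q=1$, it uses only $\SAT$. For $o=0$, it uses only
$\#_q\SAT$ and is deterministic and non-adaptive.
\end{theorem}

\medskip\noindent
{\bf The general case.}
Without periodicity, we use a spanning set $T$ to assign integer coordinates to the terms.
A counting oracle can add up coordinates. However, applying a relation
$g(y)+g(A)=g(B)$ consumes a copy of $g(A)$, which must already be present in the sum. Thus
$K$ terms can be added at once if the sum computed so far contains $K$ copies of $g(T)$.
Lemma~\ref{lem:rich} provides this for polynomial $K$. We show that adding polynomially many
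suitably chosen batches of $K$ terms allows us to double $K$.

\begin{theorem}\label{thm:general}
Every summation problem is in $\FP^{\shP}$.
\end{theorem}

\section{On the Use of Randomness}\label{sec:random}

For the tropical semiring in its usual encoding, binary search gives a deterministic
reduction to $\SAT$. We show that extending this to all semirings of decision type would
settle a derandomization question.

The \emph{Linear Ordering Principle} LOP is the following search problem. Given a circuit
defining a binary relation on $\{0,1\}^k$, find its least element or a witness that it is not
a strict linear order. Korten and Pitassi~\cite{KP} reduced the Range Avoidance problem to
LOP. Together with~\cite{Kor}, this shows that if LOP is solvable in $\FP^{\NP}$, then
$\mathrm{E}^{\NP}$ contains a language of circuit complexity $2^{\Omega(n)}$; see
also~\cite{HV}.

A minimum is an idempotent sum, but this does not suffice to express LOP. An SRTM must
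obtain all $2^k$ candidates as products of polynomially many inputs. Moreover, sums of
partial products must have short codes and obey distributivity. We meet these requirements
by spelling out each candidate as a Reed--Solomon codeword. Two distinct partial codewords
then have a common completion only if they are long enough to determine their candidates.

\begin{theorem}\label{thm:lop}
There is an efficiently encoded commutative semiring $\Sr_0$ with idempotent addition such
that $\NPi{\Sr_0}\subseteq\FP^{\NP}$ implies that $\mathrm{LOP}$ is solvable in
$\FP^{\NP}$, and hence that $\mathrm{E}^{\NP}$ contains a language of circuit complexity
$2^{\Omega(n)}$.
\end{theorem}

\section{Conclusion}

Theorem~\ref{thm:main} determines the classical complexity of $\NPi{\Sr}$ for every
efficiently encoded semiring, up to zero-error reductions. It carries over to the problems
that motivated the class. We refer to~\cite{BDEKNP} for their definitions, and take the
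Boolean subformulas of $\mathrm{wESO}[\Sr]$ to be first-order.

\begin{corollary}\label{cor:apps}
Let $\Sr$ be an efficiently encoded commutative semiring. Weighted satisfiability
$\SAT(\Sr)$, the problem $\textsc{SumProd}(\Sr)$, and the evaluation of conjunctive queries
and of their unions (in combined complexity) are each equivalent to $\Orc$, under the
reductions of Theorem~\ref{thm:main}. The evaluation of any fixed $\mathrm{wESO}[\Sr]$
sentence on ordered structures reduces to $\Orc$ in the same way, and for some sentence it
is equivalent to $\Orc$.
\end{corollary}

\noindent{\bf Outlook.}
Two questions remain. The first is the exact deterministic complexity of the hardest
semirings of decision type, which lies between LOP and zero-error computation with an $\NP$
oracle. The second is whether (E2), which concerns all sums of products, can be weakened to
the assumption that the outputs of polynomial-time SRTMs have short codes.

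\appendix
\section{Appendix}\label{app}

\subsection{Proofs of the basic lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Fix a polynomial-time SRTM and an input. Represent each maximal computation path by exactly
one string of a common polynomial length $n$, namely its padded list of transitions. Let
$g(x)$ be the product of the weights along the path represented by $x$, and let $g(x)=0$ if
$x$ represents no path. The output of the machine is $g(X)$.

Let $F$ consist of $0$, the constants of the machine and the input values. Each $g(x)$ is a
product of polynomially many elements of $F$. By (E2), its partial products have short
codes, so by (E1) it is computable in polynomial time. Applying (E2) with $\ell$ at least
$\log(1+|U|)$, the running time and the total code length of $F$ gives the required bound on
$|e(g(U))|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The lexicographic order on $\N^{\supp U}$ is a well-order. Let $V$ be its least element with
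$g(V)=g(U)$. If $|\supp V|>m$, there are distinct $A,B\subseteq\supp V$ with $g(A)=g(B)$.
Then $V-A+B$ is a multiset of value $g(V-A)+g(B)=g(V)$, and likewise for $V-B+A$. One of
these two is lexicographically smaller than $V$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Every set spans its own elements, and spanning is preserved under supersets. Call $y\in S$
\emph{isolated in $S$} if $S\setminus\{y\}$ does not span $y$. At most $m$ elements are
isolated in $S$. Otherwise there are distinct sets $A,B$ of isolated elements with
$g(A)=g(B)$, say with $y\in A\setminus B$. Then $g(y)+g(A\setminus\{y\})=g(B)$, so $y$ is not
isolated.

Suppose $|Y|\ge2m$. Choose uniformly a $2m$-element set $S\subseteq Y$ and an element
$y\in S$. With probability at least $1/2$, the set $S\setminus\{y\}$ spans $y$. Given
$S\setminus\{y\}$, the element $y$ is uniform in the rest of $Y$. Hence some subset of size
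$2m-1$ spans at least half of $Y$. Select it, discard everything it spans, and repeat. After
at most $n$ rounds fewer than $2m$ elements remain, and we select these too. At most
$2m(n+1)=h$ elements have been selected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
For $i=1,\dots,K$, let $T_i$ be the set obtained by applying Lemma~\ref{lem:span} to
$S\setminus(T_1\cup\dots\cup T_{i-1})$. Let $Z$ be the union of these disjoint sets. Each
$y\in S\setminus Z$ is spanned by each $T_i$. A relation $g(y)+g(A)=g(B)$ with
$A,B\subseteq T_i$ gives $g(y)\preceq g(B)\preceq g(T_i)$. Therefore, for $j\le K$ and any
$y_1,\dots,y_j\in S\setminus Z$,
\[
g(y_1)+\dots+g(y_j)\preceq g(T_1)+\dots+g(T_j)\preceq g(Z).\qedhere
\]
\end{proof}

\subsection{Proofs for the periodic case}

Say that $s\in M$ \emph{absorbs} $y\in X$ if $s+q\,g(y)=s$. If $s$ absorbs $y$ and
$s\preceq s'$, then $s'$ absorbs $y$.

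\begin{proof}[Proof of Proposition~\ref{prop:core}]
Apply Lemma~\ref{lem:rich} with $K=o$. For $y\in S\setminus Z$, we have
$o\,g(y)\preceq g(Z)$, and $o\,g(y)$ absorbs $y$. So $Z$ is a core of $S$. For $o=0$ the
empty set is a core and there is nothing to find. Assume $o\ge1$, put $\delta=oh$, and fix a
core $Z^*$ of $X$ with $|Z^*|\le\delta$.

\smallskip\noindent
\emph{Claim 1. If $Z$ is not a core of $X$, then some element of $Z^*$ violates $Z$.}

Suppose none does. Then $g(Z)$ absorbs every element of $Z^*\setminus Z$, so
\[
g(Z^*)\preceq g(Z)+q\,g(Z^*\setminus Z)=g(Z).
\]
As $g(Z^*)$ absorbs every $y\notin Z^*$, so does $g(Z)$. Thus nothing violates $Z$.

\smallskip\noindent
\emph{Claim 2. If $y_1,\dots,y_{t+1}$ are drawn independently from a distribution on $X$, then
$y_{t+1}$ violates $\{y_1,\dots,y_t\}$ with probability at most $\delta/(t+1)$.}

Fix an outcome. Let $S=\{y_1,\dots,y_{t+1}\}$, and let $C$ be a core of $S$ with
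$|C|\le\delta$. Suppose that $y_j$ violates $\{y_i:i\ne j\}$. Then $y_j$ was drawn only once.
Moreover $y_j\in C$, since otherwise $g(C)$ would absorb $y_j$ and
$g(C)\preceq g(S\setminus\{y_j\})$. Hence there are at most $\delta$ such positions $j$, and
the claim follows by symmetry.

\smallskip
The algorithm gives each $y\in X$ the initial weight $1$ and performs $k=2\delta(n+2)$ rounds.
In round $i$, it draws $t=4\delta^2$ indices independently, with probabilities proportional
to the weights. It stores the set $Z_i$ of these indices and doubles the weight of every
violator of $Z_i$.A weight is at most $2^k$ and is computable in polynomial time from the stored sets. Drawing
an index therefore amounts to sampling a uniform pair $(y,j)$ such that $j\in\N$ is smaller
than the weight of $y$, which (F2) allows. Finally, the algorithm asks $\SAT$ for each $i$
whether $Z_i$ has a violator, and it outputs a $Z_i$ that has none. Any output is correct.

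Let $W$ be the final total weight. By Claim~2,
\[
\mathbb{E}[W]\le2^n\bigl(1+1/(4\delta)\bigr)^k\le 2^n\exp\bigl((n+2)/2\bigr)\le2^{2n+2}.
\]
If no $Z_i$ is a core of $X$, then by Claim~1 the weight of some element of $Z^*$ was doubled
at least $k/\delta$ times, so $W\ge2^{2n+4}$. By Markov's inequality this has probability at
most $1/4$. In that event we start again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Every element of $\Omega$ absorbs every $y\in Y$. In the definition of $\Omega$ we may
therefore restrict to multiplicities below $q$, and $|\Omega|\le2^m$ follows from
\eqref{eq:few}.

The maps $\sigma_y\colon s\mapsto s+g(y)$ on $\Omega$, for $y\in Y$, commute and satisfy
$\sigma_y^q=\mathrm{id}$. They generate a transitive abelian permutation group. Such a group
acts regularly, so it has at most $2^m$ elements. Let $G$ be the subgroup generated by the
maps $\tau_y=\sigma_y^c$. Every $\gamma\in G$ satisfies $\gamma^r=1$. Since each irredundant
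generator at least doubles the order, $G$ has generators $\gamma_1,\dots,\gamma_j$ with
$j\le m$.

In the commutative group algebra $\F_p[G]$, let $I$ be the ideal generated by
$\gamma_1-1,\dots,\gamma_j-1$. It contains $\gamma-1$ for all $\gamma\in G$. As $r$ is a power
of $p$, we have $(\gamma_i-1)^r=\gamma_i^r-1=0$. A product of more than $D=m(r-1)$ of the
generators of $I$ contains one of them $r$ times, so $I^{D+1}=0$. Hence
\[
\prod_{y\in Y}\tau_y
=\prod_{y\in Y}\bigl(1+(\tau_y-1)\bigr)
=\sum_{\substack{A\subseteq Y\\|A|\le D}}\ \prod_{y\in A}(\tau_y-1)
=\sum_{\substack{B\subseteq A\subseteq Y\\|A|\le D}}(-1)^{|A\setminus B|}\prod_{y\in B}\tau_y .
\]
Now apply the linear map $\F_p[G]\to\F_p$ that sends $\gamma\in G$ to $\beta(\gamma(b))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Find a core $Z$ of $X$ by Proposition~\ref{prop:core}, and put $b_0=g(Z)$ and
$Y=X\setminus Z$. This is the only step that uses randomness or $\SAT$. If $q=1$, then
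$b_0+g(y)=b_0$ for all $y\in Y$, so $g(X)=b_0$.

Otherwise write $q=r_1\cdots r_t$, where the $r_i$ are powers of distinct primes $p_i$.
Choose $0<c_i<q$ with $c_i\equiv1\pmod{r_i}$ and $c_i\equiv0\pmod{q/r_i}$. Define
$b_i=b_{i-1}+c_i\,g(Y)\in\Omega$. Since $\sum_ic_i\equiv1\pmod q$, absorption gives
$b_t=b_0+g(Y)=g(X)$.

The codes of the elements of $\Omega$ have length less than $m$. Pad them to length $m$ by
appending $10\cdots0$, and let $\beta$ be one of the $m$ bits. Apply \eqref{eq:group} with
$b=b_{i-1}$, $c=c_i$ and $r=r_i$, replacing each negative sign by the factor $p_i-1$. The
pairs $(A,B)$ have unique descriptions of polynomial length as sorted lists, and each summand
is computable in polynomial time. Thus $\beta(b_i)$ is the residue modulo $p_i$ of a $\shP$
function, and one query to $\#_q\SAT$ determines it. So $m$ queries yield $e(b_i)$ from
$e(b_{i-1})$.

If $o=0$, take $Z=\emptyset$. We can then compute all values $c_i\,g(X)$ in parallel, each
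time with $b=0$, and add them. This is deterministic and non-adaptive.
\end{proof}

\subsection{Proof for the general case}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Replace $M$ by $M\times\N$ and $g(x)$ by $(g(x),1)$. This is again a summation problem, and we
let $m$, $h$ and $\preceq$ refer to it. Now
\begin{equation}\label{eq:graded}
g(U)=g(V)\quad\text{implies}\quad|U|=|V|.
\end{equation}
If $s=g(S)$ for some $S\subseteq X$ and $g(U)\preceq s$, then by Lemma~\ref{lem:sparse} and
\eqref{eq:graded} we have $s=g(U)+g(V)$ for some $V$ with $|\supp V|\le m$ and $|V|\le2^n$.
Given $e(s)$ and an explicit $U$, the statement $g(U)\preceq s$ is therefore in $\NP$, and $V$
can be found by (F1). Put $\rho=(n+2)h$.

\medskip\noindent
\emph{Coordinates.}
Let $T\subseteq X$. For each $y$ spanned by $T$, let $(A,B)$ be the lexicographically first pair
of subsets of $T$ with $g(y)+g(A)=g(B)$, and put
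\[
d_T(y)=B-A\in\{-1,0,1\}^T .
\]
If a multiset $V$ contains each element of $T$ at least once, then
\[
g(V)+g(y)=g(V-A)+g(A)+g(y)=g(V+d_T(y)).
\]
Each such step lowers each multiplicity by at most one. By induction, for every multiset $U$
of indices spanned by $T$,
\begin{equation}\label{eq:coord}
K\,g(T)+g(U)=g\bigl(K\cdot T+d_T(U)\bigr)\qquad\text{whenever }|U|\le K .
\end{equation}

\medskip\noindent
\emph{The invariant.}
The algorithm maintains a description of a set $Y\subseteq X$, the code of an element $s$, and
an integer $K\ge2\rho+1$ in binary. At the beginning of each stage,
\begin{equation}\label{eq:inv}
s=g(X\setminus Y)\quad\text{and}\quad s\text{ is $Kh$-rich for }Y .
\end{equation}
Initially $K=2\rho+1$. By Lemma~\ref{lem:rich} there is a set $Z_0$ of size at most $Kh^2$ such
that $g(Z_0)$ is $Kh$-rich for $X\setminus Z_0$. As $Kh$ is polynomially bounded, this is a
$\Pi_2^{\mathrm p}$ property of $Z_0$. We find such a set by (F1), and put $Y=X\setminus Z_0$
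and $s=g(Z_0)$.

\medskip\noindent
\emph{One stage.}
If $Y$ is empty, output $s$. Otherwise let $Y_0$ and $s_0$ be the current values of $Y$ and $s$.
Find a set $T\subseteq Y_0$ of size at most $h$ that spans $Y_0$ (Lemma~\ref{lem:span}), and
write $d=d_T$. By \eqref{eq:inv} we have $K\,g(T)\preceq s_0$. Since we only add terms to $s$,
the relation $K\,g(T)\preceq s$ holds throughout the stage.

We can thus \emph{transfer} a set $Z\subseteq Y$ with $|Z|\le K$ as follows. Compute $d(Z)$ by
counting, for each $t\in T$, the indices $y\in Z$ with $d(y)_t=1$ and those with $d(y)_t=-1$.
Find an explicit $V$ with $s=K\,g(T)+g(V)$. By \eqref{eq:coord},
\[
s+g(Z)=g\bigl(V+K\cdot T+d(Z)\bigr).
\]
The argument on the right is an explicit multiset. Evaluate it, make the result the new $s$,
and remove $Z$ from $Y$.

Let $L=2Kh$. We build a set $P\subseteq Y_0$, initially empty. Call $y\in Y_0$ \emph{covered} if
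$d(y)+d(A)=d(B)$ for some $A,B\subseteq P$. Repeat the following steps.
\begin{enumerate}
\item Let $s'$ be the current value of $s$. Let $Z$ consist of the first $mL$ uncovered
elements of $Y$, or of all of them if there are fewer.
\item Transfer $Z$, in at most $2mh$ consecutive pieces of size at most $K$.
\item If $|Z|<mL$, end the stage. Otherwise find $z\in Z$ with $s'+L\,g(z)\preceq s$, and add it
to $P$.
\end{enumerate}
The index $z$ in Step~3 exists. Indeed, by Lemma~\ref{lem:sparse} and \eqref{eq:graded}, we have
$g(Z)=g(V)$ for a multiset $V$ of size $mL$ supported on at most $m$ elements of $Z$. One of
them has multiplicity at least $L$, and $s=s'+g(V)$.

\medskip\noindent
\emph{The loop is executed at most $\rho+1$ times.}
Distinct subsets of $P$ have distinct values under $d$. Otherwise, cancel their common elements,
which is possible in $\Z^T$. Among the remaining elements, the one chosen last was already
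covered when it was chosen, contrary to Step~1. All these values lie in
$\{-2^n,\dots,2^n\}^T$. Hence $2^{|P|}\le2^{(n+2)h}$, that is, $|P|\le\rho$.

\medskip\noindent
\emph{At the end of the stage, $s$ is $L$-rich for $Y$.}
Chaining the relations from Step~3 gives
\begin{equation}\label{eq:stock}
K\,g(T)+L\,g(P)\preceq s_0+L\,g(P)\preceq s .
\end{equation}
Every remaining $y\in Y$ is covered, say $d(y)+d(A)=d(B)$ with $A,B\subseteq P$. Put
$V_y=A+(P\setminus B)$. The multisets $P$ and $\{y\}+V_y$ have the same value under $d$, and
both have size at most $2\rho+1\le K$. So \eqref{eq:coord} gives
\[
K\,g(T)+g(P)=K\,g(T)+g(y)+g(V_y).
\]
The summand $K\,g(T)$ is the same on both sides, so we can apply this identity repeatedly. For
$j\le L$ and $y_1,\dots,y_j\in Y$, we obtain
\[
\sum_{i\le j}g(y_i)\preceq K\,g(T)+\sum_{i\le j}\bigl(g(y_i)+g(V_{y_i})\bigr)
=K\,g(T)+j\,g(P)\preceq s,
\]
where the last step is \eqref{eq:stock}. Thus \eqref{eq:inv} holds with $2K$ in place of $K$. We
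double $K$ and begin the next stage.

\medskip\noindent
\emph{Complexity.}
If $Y\ne\emptyset$, then \eqref{eq:graded} and \eqref{eq:inv} imply $Kh\le2^n$. So there are at
most $n+1$ stages, and polynomially many transfers in total.

Each transfer removes from $Y$ those indices up to some $\alpha\in X$, in lexicographic order,
that are uncovered with respect to the current $T$ and $P$. We find $\alpha$ by binary search
with counting queries. We describe $Y$ by $Z_0$ and the list of all triples $(T,P,\alpha)$ used
so far. This description has polynomial length.

Whether a triple removes an index $y$ depends only on $y$, the triple and the instance. It can
be decided with an $\NP$ oracle, by computing $d_T(y)$ and then searching for $A,B\subseteq P$.
Membership in $Y$, and in each of the sets $Z$, is therefore decided by one fixed
$\mathrm{P}^{\NP}$ algorithm that receives the description as part of its input. It follows that
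all searches and counts above, including the search for $T$, refer to finitely many fixed
languages in $\PH$. By (F1), the algorithm runs in $\FP^{\shP}$.
\end{proof}

\subsection{Proofs of the tetrachotomy and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 2 and 3 follow from Lemma~\ref{lem:paths} and Theorems~\ref{thm:periodic}
and~\ref{thm:general}.

For Part 1, let $a=\Count(\varphi)$. Unless $\Sr$ is of modular type, $k\cdot1=0$ holds only for
$k=0$. Comparing $a$ with $0$ then decides $\SAT$.

If $\Sr$ is periodic, the $q$ elements $(o+j)\cdot1$ with $0\le j<q$ are distinct. Comparing
$a\oplus o\cdot1$ with them determines $\#\varphi\bmod q$.

If $\Sr$ is non-periodic and $\varphi$ has $v$ variables, then $\#\varphi$ is the unique
$k\le2^v$ with $k\cdot1=a$. By (E1) and (E2), the code of $k\cdot1$ is computable in polynomial
time from the binary representation of $k$. So $k$ can be found by prefix search with a $\SAT$
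oracle, which we have just reduced to $\Count$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
In Part 1, only the ``if'' direction for the decision and mixed types needs an argument. There
the hypothesis gives $\mathrm{P}=\PH$. Being a core of $X$ is a $\mathrm{coNP}$ property, so a
core of size at most $oh$ can be found deterministically. The rest of the proof of
Theorem~\ref{thm:periodic} is deterministic.

Part 2 follows from Lemma~\ref{lem:paths} and Theorem~\ref{thm:general}. In Part 3 the semiring
is of decision type, so hardness would give
$\Sigma_2^{\mathrm p}\subseteq\mathrm{ZPP}^{\NP}\subseteq\Pi_2^{\mathrm p}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
All these problems belong to $\NPi{\Sr}$~\cite{EK23,BDEKNP}, so it suffices to express $\Count$.
We may assume that each variable of $\varphi$ occurs in a clause.

For $\textsc{SumProd}(\Sr)$, take the $0/1$ truth tables of the clauses as factors. For
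$\SAT(\Sr)$, write each truth table as a sum of mutually exclusive products of literals. For
conjunctive queries, use one atom per clause, whose relation lists the satisfying assignments of
the clause with annotation $1$. For $\mathrm{wESO}[\Sr]$, represent $\varphi$ by its incidence
structure and use $\bigoplus S.\,\psi(S)$, where the first-order formula $\psi$ says that $S$ is
the set of true variables of a satisfying assignment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lop}}

\begin{proof}
Let $C$ be a circuit that defines a strict linear order on $\{0,1\}^k$, where $k\ge1$ and the
description of $C$ has length at least $k$. Let $p$ be the least prime above $2k$. Extend the
order to $\F_p^k$ by placing the non-binary vectors last, in lexicographic order.

The \emph{codeword} of a \emph{message} $x\in\F_p^k$ is the map
$\{1,\dots,2k\}\to\F_p$ given by $i\mapsto\sum_{j=1}^kx_ji^{j-1}$. Codewords form a vector space.
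Any $k$ positions determine the message, so a non-zero codeword has more than $k$ non-zero
entries.

A \emph{fragment} is the restriction of a codeword to a non-empty set of positions, tagged
with~$C$. Two fragments are \emph{parallel} if they have the same tag and domain, and their
difference, extended by zeros, is a codeword. This is an equivalence relation. If a class
contains two distinct fragments, their domain has more than $k$ positions. The fragments of that
class then have unique and pairwise distinct messages, and we order them according to their
messages.

Let $R_0$ consist of $0$, $1$, $\infty$ and the fragments for all such circuits $C$. We define the
operations as follows.
\begin{itemize}
\item The element $0$ is neutral for $\oplus$, and $a\oplus a=a$. The sum of two parallel
fragments is the smaller one. All other sums are $\infty$.
\item The element $1$ is neutral for $\otimes$, and $0$ annihilates. If two fragments have the
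same tag and disjoint domains, and their union is a fragment, then this union is their product.
All other products are $\infty$.
\end{itemize}

\noindent\emph{$\Sr_0$ is a commutative semiring.}
Addition is the join of a partial order consisting of a bottom $0$, a top $\infty$, and mutually
incomparable chains between them. It is therefore associative, commutative and idempotent.
Non-empty restrictions of fragments are fragments. Hence a product of several fragments, however
ordered and bracketed, is their union if they have a common tag, have disjoint domains and
together form a fragment, and it is $\infty$ otherwise. So multiplication is associative and
commutative.

The law $a\otimes(b\oplus c)=(a\otimes b)\oplus(a\otimes c)$ is immediate unless $a$ is a fragment
and $b,c$ are distinct and non-zero. In that situation we distinguish two cases.

Suppose that $b$ and $c$ are parallel. If $a$ has a different tag or its domain meets theirs, both
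sides are $\infty$. Otherwise $a\cup b$ and $a\cup c$ differ by a codeword that vanishes outside
the domain of $b$. So either both are fragments or neither is. If neither is, both sides are
$\infty$. If both are, they are parallel and have the same messages as $b$ and $c$, respectively,
and the two sides agree.

Suppose that $b$ and $c$ are not parallel fragments. Then the left side is $\infty$. The right
side is $\infty$ too, unless $a\otimes b$ and $a\otimes c$ are parallel fragments. In that case,
removing $a$ from both would show that $b$ and $c$ are parallel or both equal to $1$, which we
have excluded.

\medskip\noindent\emph{The encoding is efficient.}
Encode a fragment by its tag and its table of values. The operations require only interpolation
over $\F_p$ and evaluation of the tag, which gives (E1). A sum of products of elements of $F$ is
$0$, $1$, $\infty$, or a fragment whose tag occurs in $F$. The code of a fragment has length
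polynomial in that of its tag, which gives (E2).

\medskip\noindent\emph{Solving \textup{LOP}.}
Given a circuit $C$, use the $\NP$ oracle to look for a violation of the axioms of a strict linear
order. If there is none, give an SRTM the word $1^k$, followed by the $2kp$ fragments with tag $C$
whose domain is a single position. The machine guesses $x\in\{0,1\}^k$, computes its codeword, and
multiplies the $2k$ input values corresponding to the entries of this codeword.

The weight of this path is the full codeword of $x$. All full codewords with tag $C$ are parallel,
so the output is the codeword of the least $x$, from which $x$ is recovered by interpolation. If
the function computed by this SRTM is in $\FP^{\NP}$, then LOP is solvable in $\FP^{\NP}$. The
circuit lower bound follows by~\cite{KP,Kor}.
\end{proof}

\end{document}
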